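\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The continuous gradient projection method]
{A short proof of the strong convergence of the continuous gradient
projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a smooth convex function on a Hilbert space which satisfies a
global H\"olderian error bound with exponent $\theta\in\,]0,\frac12]$ on a
closed convex set $Q$. A theorem of R.~May gives the strong convergence,
with rates, of the trajectories of
\[
x'(t)+x(t)=P_Q\bigl(x(t)-\lambda(t)\nabla f(x(t))\bigr),\quad t\geq0,
\]
when $\lambda$ is non-increasing and satisfies an integrability condition.
We give a short proof of this theorem. Testing the inequality that
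characterizes $P_Q$ at one suitable point bounds both the decay of $f$ and
the length of the trajectory. The argument applies to every positive,
continuous, bounded and non-integrable $\lambda$, and it gives the same
orders of decay as in the unconstrained case.
\end{abstract}
\maketitle

\section{Introduction and statement of the results}

Let $Q$ be a non-empty closed convex set in a real Hilbert space
$\mathcal H$, and write $P_Q$ for the projection onto $Q$. We fix a
continuous function $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ and a convex
$C^1$ function $f:\mathcal H\to\mathbb R$ with locally Lipschitz gradient.
We suppose that the closed convex set $S:=\arg\min_Qf\subset Q$ is
non-empty, and we put
\[
f_Q^*:=\min_Qf,\qquad \Gamma(t):=\int_0^t\lambda(s)\,ds .
\]
Our subject is the continuous gradient projection system
\begin{equation}
\left\{
\begin{array}{l}
x'(t)+x(t)=P_Q\bigl(x(t)-\lambda(t)\nabla f(x(t))\bigr),\quad t\geq0,\\
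x(0)=x_0\in Q.
\end{array}
\right.\tag{CGP}
\end{equation}
For constant $\lambda$, the weak convergence of its trajectories goes back
to Antipin \cite{Ant} and Bolte \cite{Bo}. May \cite{May} allowed $\lambda$
to vary and studied strong convergence under the global H\"olderian error
bound
\begin{equation}
\bigl(f(y)-f_Q^*\bigr)^\theta\geq\kappa\,\dist(y,S)\quad\forall y\in Q,
\tag{GHEB}
\end{equation}
where $\kappa>0$ and $\theta\in\,]0,\frac12]$. The main result of that paper
is the following.

\begin{theorem}[{May \cite[Theorem 1.3]{May}}]\label{Th1}
Suppose that \textup{(GHEB)} holds and that $\lambda$ is locally absolutely
continuous, with $\lambda'\leq0$ almost everywhere. Denote by $x$ the
solution of \textup{(CGP)}.
\begin{enumerate}
\item Let $\theta<\frac12$ and $\beta:=\frac{\theta}{1-2\theta}$. If
\begin{equation}\label{H1}
\int_0^{+\infty}\frac{\Gamma(t)^{-\beta}}{1+t}\,dt<+\infty,
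\end{equation}
then $x(t)$ has a strong limit $x_\infty\in S$ as $t\to+\infty$, and
\begin{align}
\|x(t)-x_\infty\|
&=O\left(\int_t^{+\infty}\frac{\Gamma(s)^{-\beta}}{s}\,ds\right),
\label{M1}\\
f(x(t))-f_Q^*&=O\left(\frac{\Gamma(t)^{-2\beta}}{t\lambda(t)}\right).
\label{M2}
\end{align}
\item Let $\theta=\frac12$. If
\begin{equation}\label{H2}
\int_0^{+\infty}\frac{e^{-r\Gamma(t)}}{1+t}\,dt<+\infty\quad\forall r>0,
\end{equation}
then $x(t)$ has a strong limit $x_\infty\in S$ as $t\to+\infty$, and both
$\|x(t)-x_\infty\|$ and $f(x(t))-f_Q^*$ are $O(e^{-\mu\Gamma(t)})$ for some
$\mu>0$.
\end{enumerate}
\end{theorem}

The proof in \cite{May} first estimates the Lyapunov function
$\frac12\dist(x,S)^2+\lambda\,(f(x)-f_Q^*)$. It then bounds the values of
$f$ by averaging over $[\frac t2,t]$, bounds the length of the trajectory by
the Cauchy--Schwarz inequality on $[t,2t]$ and Fubini's theorem, and
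identifies the limit through a weak convergence theorem.

We replace these steps by one pointwise inequality, \eqref{key} below, for
the derivative of $f(x(t))$. Neither $\lambda$ nor the distance to $S$ is
differentiated. The argument proves the following stronger statement.

\begin{theorem}\label{Th2}
Suppose that \textup{(GHEB)} holds, that $\Lambda:=\sup\lambda$ is finite
and that $\Gamma(t)\to+\infty$. Denote by $x$ the solution of
\textup{(CGP)}, put $E(t):=f(x(t))-f_Q^*$, and fix $c\in\,]0,\kappa]$ so
small that
\begin{equation}\label{c}
c^2\Lambda\,E(0)^{1-2\theta}\leq1
\end{equation}
(with $0^0=1$). Then $x(t)$ has a strong limit $x_\infty\in S$ as
$t\to+\infty$, and for every $t>0$
\begin{gather}
\|x(t)-x_\infty\|\leq\int_t^{+\infty}\|x'(s)\|\,ds
\leq\frac{E(t)^\theta}{c\,\theta},\label{R1}\\
E(t)\leq
\begin{cases}
\bigl(\frac34c^2(1-2\theta)\,\Gamma(t)\bigr)^{-\frac1{1-2\theta}}
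&\text{if }\theta<\frac12,\\[4pt]
E(0)\,e^{-\frac34c^2\Gamma(t)}&\text{if }\theta=\frac12.
\end{cases}\label{R2}
\end{gather}
\end{theorem}

The ingredients of the proof are classical. Comparing a projected gradient
step with a point of the segment that joins the iterate to a minimizer is a
standard device for discrete algorithms; see Nesterov \cite{Nes}, and
\cite[Appendix B.3]{KR} for the case of quadratic growth. Bounding the speed
by the derivative of a power of the energy is the method of \L ojasiewicz
\cite{Lo,HJ}, whose link with error bounds for convex functions is described
in \cite{BNPS}.

In continuous time, the closest results besides \cite{May} concern the
proximal gradient system in $\mathbb R^n$ with constant $\lambda$. Bo\c{t}
and Csetnek \cite{BC} obtain finite length and rates for bounded
trajectories, without convexity of $f$, when $\nabla f$ is globally
Lipschitz, $\lambda$ is small and an auxiliary function of two variables has
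the \L ojasiewicz property. Gokhale, Davydov and Bullo
\cite[Theorem 9]{GDB} obtain exponential decay of the values, assuming the
proximal Polyak--\L ojasiewicz inequality of Karimi, Nutini and Schmidt
\cite{KNS}. Their inequality (25) is an analogue of \eqref{key} for
$\theta=\frac12$. What we add is a choice of the point on the segment,
depending on $\lambda(t)$ and $E(t)$, which leads directly from (GHEB) to
both \eqref{R1} and \eqref{R2}.

\begin{remark}
The orders of decay in Theorem \ref{Th2} are those found in
\cite[Theorem 1.4]{May} for $Q=\mathcal H$ under a local \L ojasiewicz
inequality. May asks in \cite[Remark 1.1]{May} whether that result extends
to \textup{(CGP)}. Theorem \ref{Th2} shows that the rates do extend under
\textup{(GHEB)}; we do not consider the local hypothesis here. The powers of
$\Gamma$ are optimal: for $Q=\mathcal H=\mathbb R$, $f(y)=|y|^q$ with
$q=\frac1\theta>2$, and $x_0=1$, the solution is
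$x(t)=(1+q(q-2)\Gamma(t))^{-\theta/(1-2\theta)}$.
\end{remark}

\begin{remark}
The boundedness of $\lambda$ cannot simply be dropped. The function $f(y)=y$
satisfies \textup{(GHEB)} on $Q=[0,1]$ with $\kappa=1$ and any
$\theta\in\,]0,\frac12]$. For $x_0=1$ and $\lambda(t)=e^{2t}$ we get
$E(t)=x(t)=e^{-t}$, which is not even $O(1/\Gamma(t))$.
\end{remark}

To keep the paper self-contained, Section 2 proves the standard facts on the
solution of (CGP). Section 3 contains the proof of Theorem \ref{Th2} and the
deduction of Theorem \ref{Th1}.

\section{Existence and first properties of the trajectories of (CGP)}

The following lemma is known, and we give the usual argument; see
\cite{Bo} and \cite[Section 2]{May}. From now on we often omit the variable
$t$.

\begin{lemma}\label{Le1}
If $\Lambda=\sup\lambda$ is finite, then \textup{(CGP)} has a unique
solution $x\in C^1([0,+\infty[,\mathcal H)$. It takes its values in $Q$, and
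at every time the function $E=f(x)-f_Q^*\geq0$ satisfies
\begin{equation}\label{P}
-\lambda E'\geq\|x'\|^2+\langle x',x-w\rangle
+\lambda\langle\nabla f(x),x-w\rangle\quad\forall w\in Q.
\end{equation}
In particular, for $w=x$,
\begin{equation}\label{D}
-\lambda E'\geq\|x'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
As $P_Q$ is $1$-Lipschitz, the Cauchy--Lipschitz theorem provides a unique
maximal solution, defined on some interval $[0,T^*[$. The function
$p:=x'+x$ takes its values in $Q$, and
\[
x(t)=e^{-t}x_0+\int_0^te^{s-t}p(s)\,ds.
\]
The weights are positive and have total mass $1$. Since $Q$ is closed and
convex, $x(t)\in Q$.

The point $p$ is the projection of $x-\lambda\nabla f(x)$ onto $Q$, so
\[
\langle x'+\lambda\nabla f(x),\,x'+x-w\rangle\leq0\quad\forall w\in Q.
\]
This is \eqref{P}, because $E'=\langle\nabla f(x),x'\rangle$.

Finally, \eqref{D} gives $\int_0^{T^*}\|x'\|^2\,dt\leq\Lambda E(0)$. If
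$T^*$ were finite, $x'$ would be integrable on $[0,T^*[$. Then $x$ would
have a limit at $T^*$ and could be continued beyond $T^*$. Hence
$T^*=+\infty$.
\end{proof}

\section{Length and decay of the trajectories of (CGP) under the (GHEB)
hypothesis}

We begin with Theorem \ref{Th2}.

\begin{proof}[Proof of Theorem \ref{Th2}]
By \eqref{D}, $E$ is non-increasing. It is therefore positive exactly on an
interval $[0,T[$, with $0\leq T\leq+\infty$. For $t\geq T$ we have $E=0$,
and $x'=0$ by \eqref{D}.

Fix $t<T$, let $z$ be the projection of $x=x(t)$ onto $S$, and put
\[
a:=c\lambda E^{1-\theta},\qquad
\sigma:=c^2\lambda E^{1-2\theta},\qquad
w:=x+\sigma(z-x).
\]
Since $E\leq E(0)$ and $\theta\leq\frac12$, condition \eqref{c} gives
$0<\sigma\leq1$, so $w\in Q$. The error bound (with $c\leq\kappa$) and the
convexity of $f$ give, respectively,
\begin{align*}
\|x-w\|&=\sigma\dist(x,S)\leq\sigma E^\theta/c=a,\\
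\lambda\langle\nabla f(x),x-w\rangle
&=\lambda\sigma\langle\nabla f(x),x-z\rangle\geq\lambda\sigma E=a^2.
\end{align*}
Thus \eqref{P} yields
\begin{equation}\label{key}
-\lambda E'\geq\|x'\|^2-a\|x'\|+a^2.
\end{equation}
The right-hand side equals $a\|x'\|+(\|x'\|-a)^2$, and it also equals
$\frac34a^2+(\|x'\|-\frac a2)^2$. Discarding the squares, we obtain on
$[0,T[$
\begin{equation}\label{two}
\|x'\|\leq-\frac{(E^\theta)'}{c\,\theta}
\qquad\text{and}\qquad
-\frac{E'}{E^{2-2\theta}}\geq\frac34c^2\lambda .
\end{equation}

It remains to integrate. The second inequality in \eqref{two} reads
$(E^{2\theta-1})'\geq\frac34c^2(1-2\theta)\lambda$ if $\theta<\frac12$, and
$(\ln E)'\leq-\frac34c^2\lambda$ if $\theta=\frac12$. Integration over
$[0,t]$ gives \eqref{R2} for $t<T$, and \eqref{R2} is trivial for $t\geq T$.
In particular $E(t)\to0$. Since $x'$ vanishes from time $T$ on, the first
inequality in \eqref{two} gives
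\[
\int_t^{+\infty}\|x'(s)\|\,ds\leq\frac{E(t)^\theta}{c\,\theta}
\quad\forall t\geq0.
\]
So $x(t)$ has a strong limit $x_\infty\in Q$, and \eqref{R1} holds. As $f$
is continuous and $E(t)\to0$, we have $x_\infty\in S$.
\end{proof}

Theorem \ref{Th1} now follows by comparing the rates.

\begin{proof}[Proof of Theorem \ref{Th1}]
The function $\lambda$ is non-increasing, so it is bounded and
$t\lambda(t)\leq\Gamma(t)$. Each of \eqref{H1} and \eqref{H2} forces
$\Gamma(t)\to+\infty$, since otherwise the integrand would be at least a
positive multiple of $\frac1{1+t}$. Hence Theorem \ref{Th2} applies, and
$x(t)$ converges strongly to some $x_\infty\in S$.

For $\theta=\frac12$, the estimates \eqref{R1} and \eqref{R2} give assertion
(2) with $\mu=\frac38c^2$. For $\theta<\frac12$, they give
$\|x(t)-x_\infty\|=O(\Gamma(t)^{-\beta})$ and
$E(t)=O(\Gamma(t)^{-2\beta-1})$. These imply \eqref{M1} and \eqref{M2},
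because
\[
\Gamma(t)^{-\beta}
=\beta\int_t^{+\infty}\frac{\lambda(s)}{\Gamma(s)}\,\Gamma(s)^{-\beta}\,ds
\leq\beta\int_t^{+\infty}\frac{\Gamma(s)^{-\beta}}{s}\,ds
\]
and $\Gamma(t)^{-2\beta-1}\leq\Gamma(t)^{-2\beta}/(t\lambda(t))$.
\end{proof}

\end{document}
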